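# Beyond the Wasserstein Rate: The Exact Remainder of Distributionally Robust Augmentation in Long-Tailed Recognition

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributionally Robust Augmentation (DRA) has a generalization bound that does not depend on model capacity. For inputs in $\mathbb R^m$, a class with $N_j$ instances and multiplier $\lambda_j$ adds a remainder of order $\lambda_jN_j^{-1/m}$, the empirical Wasserstein rate. We show that this is not the right rate for the balanced classification error. Simultaneously for all measurable classifiers, the same objective bounds that error with remainder $(\lambda_j^m/N_j)^{1/(m-1)}$, and with less when there are many classes. For $m\ge3$ we determine the worst-case remainder up to absolute constants, for arbitrary class sizes and every polynomial tail. For $m\ge4$ and fixed densities we also find its exact leading constant. A bound for general losses connects the two rates and shows that the gain comes from the jump of the loss.

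## 1 Introduction

In long-tailed recognition, a rare class is observed through a handful of instances, so its empirical class-conditional distribution (CCD) can be far from the true one. Anonymous (n.d.) proposed DRA against this shift. It minimizes a Wasserstein-penalized loss with one multiplier $\lambda_j$ for each of the $L$ classes. Their main result, Theorem 7, bounds the balanced risk by the DRA objective plus a remainder of order

$$\frac1L\sum_{j\in[L]}\lambda_jN_j^{-1/m}.\tag{1}$$

No complexity measure of the model appears, which makes the bound attractive for large networks.

The proof of (1) places each true CCD in a Wasserstein ball around the empirical one. The radius of that ball cannot be reduced in general, and the known faster guarantees for such objectives restrict the hypothesis class. This suggests that (1) is the price of ignoring capacity.

For the balanced error, which is the metric of long-tailed benchmarks, the price is lower. To reduce the objective at a training instance, a classifier must be correct on a whole ball around it, and the true mass of that ball counts toward test accuracy. Moreover, balls claimed by different classes cannot overlap. We show that these two facts determine the remainder. Our contributions are:

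- A capacity-free bound for the unchanged DRA objective with exponent $1/(m-1)$ in place of $1/m$. Its general form holds even for CCDs with no mean (Theorem 1).
- A lower bound that matches it up to an absolute constant, jointly in the class sizes, multipliers, number of classes, dimension and tail index (Theorem 2).
- The exact asymptotic remainder for fixed densities, with an explicit constant (Theorem 3).
- Matching bounds for general losses, which contain (1) as the case of a loss with no jump (Theorem 4).

## 2 Related work

### 2.1 Distributionally robust optimization

**Capacity-free guarantees.** Mohajerin Esfahani & Kuhn (2018) and Anonymous (n.d.) rely on Wasserstein concentration (Fournier & Guillin, 2015). Weed & Bach (2019) and Dedecker et al. (2026) replace $m$ by an intrinsic dimension, but the exponent is still the reciprocal of that dimension. Kim & Kwon (2026) likewise control adversarial training through the empirical Wasserstein distance.

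**Capacity-dependent guarantees.** Sinha et al. (2017), Gao (2023), Azizian et al. (2023) and Le & Malick (2025) obtain root-$N$ rates. Their bounds involve the entropy or Rademacher complexity of the model, and give nothing for the class of all classifiers.

**The 0-1 loss.** Its Wasserstein envelope is a ramp function of the distance to misclassification (Ho-Nguyen & Wright, 2023). Yang & Gao (2022) relate the resulting regularization to the density near the decision boundary, and find that smaller radii suffice than for continuous losses. We also use the mass near the boundary, but assume no regularity of that boundary.

### 2.2 Margin bounds

**Lipschitz classifiers.** Following von Luxburg & Bousquet (2004), Kontorovich & Weiss (2014) bound the error by an empirical ramp loss plus a term of order $\lambda(\log L/N)^{1/(d+1)}$. Here $d$ is the doubling dimension and $N$ the total size of an i.i.d. sample. The idea of using the mutual exclusivity of labels comes from their work. They also give a root-$N$ bound, but it replaces the ramp loss by the larger count of all margin violations. The margin bounds of Chuang et al. (2021) use class-wise Wasserstein distances.

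**Techniques.** Dyadic chaining and the decomposition into shells are standard (Dudley, 1969; Fournier & Guillin, 2015). Absorbing fluctuations into a negative drift is the principle of offset complexities (Liang et al., 2015). We apply it on a Whitney-type decomposition of each decision region.

## 3 Problem setup

Let $m\ge3$ and $L\ge2$. Class $j\in[L]$ has CCD $P_j$ on Euclidean $\mathbb R^m$ and $N_j\ge1$ i.i.d. instances with empirical distribution $\hat P_j$. The classes are sampled independently. We write $Pf=\int f\,dP$ and $P(f;Z)=\int_Zf\,dP$. Open and closed balls are $B$ and $\bar B$, and $\omega_m$ is the volume of the unit ball. All losses and classifiers are Borel.

Put $f^\lambda(x)=\sup_z\{f(z)-\lambda\|z-x\|\}$. For a real-valued loss $l$ with $l_j=l(\cdot,j)$, and fixed multipliers $\lambda_j$, the balanced risk and the DRA objective are

$$R_{bal}(l)=\frac1L\sum_jP_jl_j,\qquad F(l)=\frac1L\sum_j\hat P_jl_j^{\lambda_j}.$$

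For a classifier $h:\mathbb R^m\to[L]$, $R_{bal}(h)$ and $F(h)$ refer to the loss $\mathbf 1\{h(x)\ne j\}$. Let $G_j=\{h=j\}$ and $\varphi_j=\min\{1,\lambda_j\operatorname{dist}(\cdot,G_j^c)\}$. Since $(-\mathbf 1_{G_j})^{\lambda_j}=-\varphi_j$, the smallest remainder valid for all classifiers is

$$\mathcal G:=\sup_h\{R_{bal}(h)-F(h)\}=\frac1L\sup_h\sum_j\big[\hat P_j\varphi_j-P_j(G_j)\big].\tag{2}$$

It is a Lipschitz, hence measurable, function of the sample.

**Assumption 1.** *For some $\sigma>0$ and $\alpha\in(0,\infty]$, every class satisfies $P_j(\|x\|>t)\le(\sigma/t)^\alpha$ for $t>\sigma$, and $\lambda_j\sigma\ge1$.*

The case $\alpha=\infty$ means support in $\bar B(0,\sigma)$. The tail condition follows from the moment condition $E\|x\|^\alpha\le\sigma^\alpha$ of the DRA paper. The condition $\lambda_j\sigma\ge1$ can always be met by enlarging $\sigma$. Define

$$q=\frac m{m-1},\qquad\gamma=\frac1m+\frac1\alpha,\qquad b_j=\lambda_j\sigma N_j^{-1/m}.$$

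In this notation (1) is of order $\|b\|_1/L$.

Theorem 7 of the DRA paper is stated for every $\alpha>0$, but the concentration inequality it quotes requires an exponential moment. The statement fails, for example, if $E\|x\|=\infty$ and $l_j=\lambda_j\|x\|$. We compare with (1) where it is valid, for instance under bounded support.

## 4 The exact remainder of DRA

### 4.1 Generalization bound

For $b\in(0,\infty)^L$ let

$$\Psi(b)=\min\Big\{\|b\|_q^q,\ \min_{J\subseteq[L]}\big(|J|+\|b_{J^c}\|_q\big)\Big\},\qquad\Gamma(b)=\sum_{k\ge0}2^{-k}\Psi(2^{k\gamma}b).$$

The function $\Psi$ is nondecreasing in each coordinate, and $\Psi(tb)\le t^q\Psi(b)$ for $t\ge1$. If $\alpha>m/(m-2)$, then $\gamma q<1$, so

$$\Psi(b)\le\Gamma(b)\le\frac{\Psi(b)}{1-2^{\gamma q-1}}.\tag{3}$$

For $\alpha\ge4$ we have $\gamma q\le7/8$, and thus $\Gamma\le13\Psi$.

**Theorem 1 (Generalization bound).** *Under Assumption 1, $E\mathcal G\le C\,\Gamma(b)/L$ for an absolute constant $C$. With probability at least $1-\eta$, for every classifier $h$ and every loss with $l(x,j)\ge\mathbf 1\{h(x)\neq j\}$,*

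$$R_{bal}(h)\le F(l)+\frac CL\,\Gamma(b)+\frac1L\sqrt{\frac{\log(1/\eta)}2\sum_j\frac1{N_j}}.$$

**Remark 1.**

1. For $\alpha\ge4$, the term $\|b\|_1$ in (1) is replaced by at most a constant times $\min\{\|b\|_q^q,\|b\|_q\}$, where $b_j^q=((\lambda_j\sigma)^m/N_j)^{1/(m-1)}$. When $m=3$, the rate improves from $N_j^{-1/3}$ to $N_j^{-1/2}$, with no logarithm.
2. If also $\sigma=1$, $\lambda_j=\lambda$ and $N_j=n$, then $\Gamma/L$ is of order $\min\{1,(\lambda^m/n)^{1/(m-1)},\lambda(Ln)^{-1/m}\}$.
3. One has $\Psi(b)\le2\sum_j\min\{1,b_j^q\}$. For $\alpha<m/(m-2)$, summing the series gives $\Gamma\le C_{m,\alpha}\sum_jb_j^{1/\gamma}$. This is the rate $N_j^{-\alpha/(m+\alpha)}$, and it holds even when the Wasserstein distance is infinite.
4. The confidence term is sub-Gaussian for every $\alpha$, and $(\sum_j1/N_j)^{1/2}\le\Psi(b)$.
5. The loss may be the base-two cross-entropy of a network whose argmax is $h$. The theorem therefore applies to the objective that DRA trains on.

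### 4.2 Optimality

**Theorem 2 (Matching lower bound).** *There is an absolute constant $c>0$ with the following property. For all $m,L,\sigma,\alpha,(N_j)$ and $\lambda_j\ge1/\sigma$, there are CCDs satisfying Assumption 1 for which $E\mathcal G\ge c\,\Gamma(b)/L$.*

The rate is not confined to specially constructed distributions.

**Theorem 3 (Exact constant).** *Let $m\ge4$. Fix $L$, the multipliers, and CCDs with densities $\rho_j$ that satisfy Assumption 1 with $\alpha>m/(m-2)$. Suppose $\min_j\rho_j=0$ almost everywhere. Then, as $\min_jN_j\to\infty$,*

$$\mathcal G=(1+o_P(1))\,\frac{c_m}L\sum_j\Big(\frac{\lambda_j^m}{N_j}\Big)^{\frac1{m-1}}\int\rho_j^{\frac{m-2}{m-1}}\,dx,\qquad c_m=\Big(1-\frac1m\Big)(m\omega_m)^{-\frac1{m-1}}.$$

The imbalance between classes may grow arbitrarily fast. The condition $\min_j\rho_j=0$ says that no input is possible under all $L$ classes at once. It is used only in the lower half of the proof.

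### 4.3 General losses

A function has *jump* $\Delta\ge0$ if any two of its distinct values differ by at least $\Delta$. Every function has jump $0$. Top-$k$ errors and integer-valued costs have jump $1$.

Let $\mathcal G_\Delta$ be the supremum of $R_{bal}(l)-F(l)$ over all losses with $F(l)<\infty$ whose components $l_j$ have jump $\Delta$. Put

$$\chi_\Delta(t)=t\min\{1,t/\Delta\}^{1/(m-1)},\qquad\chi_0(t)=t.$$

**Theorem 4 (General losses).** *Let Assumption 1 hold with $\alpha>m/(m-2)$, and let $0\le\Delta\le\sigma\min_j\lambda_j$. Then, for an absolute constant $C$,*

$$E\mathcal G_\Delta\le\frac C{1-2^{\gamma q-1}}\cdot\frac1L\sum_j\chi_\Delta(b_j).$$

*If $\alpha\ge4$, then with probability at least $1-\eta$,*

$$\mathcal G_\Delta\le E\mathcal G_\Delta+\frac{\kappa\sigma}L\Big(\sum_j\frac{\lambda_j^2}{N_j}\Big)^{1/2},$$

*where $\kappa=\sqrt{2/\eta}$. For $\alpha=\infty$ one may take $\kappa=\sqrt{2\log(1/\eta)}$. Conversely, if all CCDs are uniform on $B(0,\sigma)$, then $\mathcal G_\Delta\ge\frac3{8L}\sum_j\chi_\Delta(b_j)$ for every sample.*

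At $\Delta=0$ this recovers (1) and shows that (1) is optimal over arbitrary losses. A Wasserstein ball that contains the true CCD certifies all losses at once. No argument based only on such balls can therefore give Theorem 1.

## 5 Conclusion

For the balanced error, the worst-case capacity-free remainder of DRA is $\Gamma(b)/L$ up to absolute constants. This improves the exponent of the Wasserstein rate, and the same gain holds for every loss with a positive jump. The gain is small when $m$ is large, and Theorems 2 and 3 show that no further gain is possible uniformly over all classifiers. We have not treated $m\le2$ or other transport costs.

## References

Anonymous. Beyond re-balancing: Distributionally robust augmentation against class-conditional distribution shift in long-tailed recognition. Manuscript under double-blind review, n.d.

W. Azizian, F. Iutzeler, and J. Malick. Exact generalization guarantees for (regularized) Wasserstein distributionally robust models. arXiv:2305.17076, 2023.

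C.-Y. Chuang, Y. Mroueh, K. Greenewald, A. Torralba, and S. Jegelka. Measuring generalization with optimal transport. arXiv:2106.03314, 2021.

J. Dedecker, A. Fischer, and B. Michel. Concentration of the empirical measure in Wasserstein distance: bounds involving the covering dimension. arXiv:2601.11133, 2026.

R. M. Dudley. The speed of mean Glivenko–Cantelli convergence. *Annals of Mathematical Statistics*, 1969.

N. Fournier and A. Guillin. On the rate of convergence in Wasserstein distance of the empirical measure. *Probability Theory and Related Fields*, 2015.

R. Gao. Finite-sample guarantees for Wasserstein distributionally robust optimization: Breaking the curse of dimensionality. *Operations Research*, 2023.

N. Ho-Nguyen and S. J. Wright. Adversarial classification via distributional robustness with Wasserstein ambiguity. *Mathematical Programming*, 2023.

J. Kim and D. Kwon. Statistical inference for adversarial training: Central limit theorems via optimal transport. arXiv:2609.22240, 2026.

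A. Kontorovich and R. Weiss. Maximum margin multiclass nearest neighbors. arXiv:1401.7898, 2014.

T. Le and J. Malick. Universal generalization guarantees for Wasserstein distributionally robust models. *ICLR*, 2025.

T. Liang, A. Rakhlin, and K. Sridharan. Learning with square loss: Localization through offset Rademacher complexity. *COLT*, 2015.

P. Mohajerin Esfahani and D. Kuhn. Data-driven distributionally robust optimization using the Wasserstein metric. *Mathematical Programming*, 2018.

A. Sinha, H. Namkoong, R. Volpi, and J. Duchi. Certifying some distributional robustness with principled adversarial training. arXiv:1710.10571, 2017.

U. von Luxburg and O. Bousquet. Distance-based classification with Lipschitz functions. *JMLR*, 2004.

J. Weed and F. Bach. Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance. *Bernoulli*, 2019.

Z. Yang and R. Gao. Wasserstein regularization for 0-1 loss. *Optimization Online*, 2022.

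## A Proofs

### A.1 Estimates on a bounded set

Fix $R\ge\sigma$, a Borel set $Z\subseteq\bar B(0,R)$, and $\tau>0$ with $P_j(Z)\le\tau$ for all $j$. A *scale* is a number $\delta\in\{R,R/2,R/4,\dots\}$. Let $\mathcal Q_\delta$ consist of the half-open cubes of the grid $(\delta/\sqrt m)\mathbb Z^m$ that meet $Z$. "Cube" always means a member of some $\mathcal Q_\delta$. The cubes are nested across scales, have diameter $\delta_Q=\delta$, and lie in $\bar B(0,2R)$.

Put $D=9R$. Since $\omega_m\le(2\pi e/m)^{m/2}$, the ball $\bar B(0,2R)$ has volume at most $(D/\sqrt m)^m$. If $v(G)$ is the fraction of its volume occupied by $G$, then

$$\#\{Q\in\mathcal Q_\delta:Q\subseteq G\}\le v(G)(D/\delta)^m,\qquad|\mathcal Q_\delta|\le(D/\delta)^m.\tag{4}$$

When treating one class we drop the index $j$ and write

$$p(Q)=P(Q\cap Z),\qquad e(Q)=\hat P(Q\cap Z)-p(Q),\qquad\beta=\lambda D(N\tau)^{-1/m}.$$

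Then $Ee(Q)^2\le p(Q)/N$ and $(D/\delta)^m=N\tau(\beta/(\lambda\delta))^m$. Define

$$Y_\delta=2\lambda\sum_{\text{scales }\delta'\ge\delta}\delta'(D/\delta')^{m/2}\Big(\sum_{Q\in\mathcal Q_{\delta'}}e(Q)^2\Big)^{1/2}.$$

Minkowski's inequality and a geometric series of ratio at most $2^{-1/2}$ give

$$(EY_\delta^2)^{1/2}\le7\tau\beta^{m/2}(\lambda\delta)^{1-m/2}.\tag{5}$$

**Lemma 5 (Chaining).** *Let $g$ be $\lambda$-Lipschitz with $|g|\le2\lambda R$ on $\bar B(0,2R)$, and let $c_Q\in[\inf_Qg,\sup_Qg]$ for $Q\in\mathcal Q_\delta$. Then $|\sum_Qc_Qe(Q)|\le Y_\delta$. If $g\ge0$ vanishes outside $G$ and $c_Q=\inf_Qg$, the bound improves to $\sqrt{v(G)}\,Y_\delta$.*

*Proof.* Set $c_Q=\inf_Qg$ on coarser cubes. Let $Q^+$ be the parent of $Q$, with the convention $c_{Q^+}=0$ for $Q\in\mathcal Q_R$. By additivity of $e$, the sum equals

$$\sum_{\delta'\ge\delta}\sum_{Q\in\mathcal Q_{\delta'}}(c_Q-c_{Q^+})e(Q).$$

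Each coefficient has modulus at most $2\lambda\delta'$. In the second case it vanishes unless $Q\subseteq G$. Apply Cauchy–Schwarz and (4) at each scale. ∎

The next lemma is the source of the new exponent.

**Lemma 6 (Offset on small cubes).** *Let $0<\theta\le1$, let $\delta_*$ be a scale with $\lambda\delta_*\le\theta/2$, and let $0<r\le\delta_*$. There is a random variable $U\ge0$ with $EU\le4\lambda^2D^mr^{2-m}/(\theta N)$ such that, almost surely, every set $\mathcal W$ of cubes with diameters in $[r,\delta_*)$ satisfies*

$$\sum_{Q\in\mathcal W}\big[2\lambda\delta_Q\hat P(Q\cap Z)-\theta p(Q)\big]\le U.$$

*Proof.* Cubes with $p(Q)=0$ almost surely contribute zero. For the others, $w=2\lambda\delta_Q\le\theta/2$, so the summand is at most

$$we(Q)-\frac\theta2p(Q)\le\frac{w^2e(Q)^2}{2\theta p(Q)}.$$

Let $U$ be the sum of the right side over all such cubes with diameters in $[r,\delta_*)$. Each term has mean at most $2\lambda^2\delta_Q^2/(\theta N)$. Now use (4) and $\sum_{\delta\ge r}\delta^{2-m}\le2r^{2-m}$. ∎

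**Lemma 7 (One class).** *Let $0\le\Delta\le\lambda R$. There is a random variable $V\ge0$ with $EV\le34\tau\chi_\Delta(\beta)$ such that, almost surely,*

$$P(f;Z)-\hat P(f^\lambda;Z)\le V$$

*for every $f$ that has jump $\Delta$ and satisfies $|f^\lambda|\le2\lambda R$ on $\bar B(0,2R)$.*

*Proof.* The function $g=f^\lambda$ is $\lambda$-Lipschitz, and $f\le g$.

*Case $\beta\ge\Delta/4$.* Here $\chi_\Delta(\beta)\ge\beta/2$. If $\beta\ge\lambda R$, take $V=2\lambda R(P(Z)+\hat P(Z))$, whose mean is at most $4\tau\beta$. Otherwise choose the scale with $\beta\le\lambda\delta<2\beta$ and put $c_Q=\inf_Qg$. Since $c_Q\le g\le c_Q+2\beta$ on $Q$, Lemma 5 allows $V=2\tau\beta+Y_\delta$. By (5), $EV\le9\tau\beta$.

*Case $\beta<\Delta/4$.* Dividing $f,\lambda,\beta$ by $\Delta$, we may assume $\Delta=1\le\lambda R$. Choose the scale with $1/4<\lambda\delta_*\le1/2$. Put $\varepsilon=\beta^q=\chi_1(\beta)$ and $r=\varepsilon/\lambda<\delta_*$.

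On $T\in\mathcal Q_{\delta_*}$, the function $f$ is bounded above and has separated values, so it attains a maximum $M_T$. Put

$$c_T=\max\{M_T,\inf_Tg\}\in[\inf_Tg,\sup_Tg].$$

If $M_T\le\inf_Tg$, then $f\le c_T\le g$ on $T$, and we select no cube in $T$. Otherwise $c_T=M_T$, and we select the maximal cubes of diameter at least $r$ contained in $T\cap\{f<M_T\}$. They are disjoint proper subcubes of $T$, and two estimates hold.

- On a selected cube $Q$, we have $f\le c_T-1$. Also $g\ge c_T-2\lambda\delta_Q$, because $Q^+$ contains a point where $f=M_T$.
- At any other $x\in T\cap Z$, we have $f\le c_T$. Also $g\ge c_T-2\varepsilon$, because the cube through $x$ with diameter in $[r,2r)$ contains a point where $f=M_T$.

Integrate these inequalities and apply Lemmas 5 and 6, the latter with $\theta=1$:

$$\begin{aligned}P(f;Z)-\hat P(g;Z)&\le-\sum_Tc_Te(T)+2\varepsilon\hat P(Z)+\sum_{Q\text{ selected}}\big[2\lambda\delta_Q\hat P(Q\cap Z)-p(Q)\big]\\&\le Y_{\delta_*}+2\varepsilon\hat P(Z)+U=:V.\end{aligned}$$

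Since $4\beta<1$ and $q\le3/2\le m/2$, (5) gives $EY_{\delta_*}\le\frac72\tau(4\beta)^{m/2}\le28\tau\varepsilon$. Since $\beta^m=\varepsilon^{m-1}$, we have $EU\le4\tau\varepsilon^2(\beta/\varepsilon)^m=4\tau\varepsilon$. Hence $EV\le34\tau\varepsilon$. ∎

**Lemma 8 (Disjoint decision regions).** *Let $\beta=(\beta_j)_{j\in[L]}$. There is a random variable $V'\ge0$ with $EV'\le9\tau\min_J(|J|+\|\beta_{J^c}\|_q)$ such that every classifier satisfies*

$$\sum_j\big[\hat P_j(\varphi_j;Z)-P_j(G_j\cap Z)\big]\le V'.$$

*Proof.* Take a minimizing $J$ and put $S=\|\beta_{J^c}\|_q$. For $j\notin J$ let $\varepsilon_j=\beta_j^qS^{1-q}$. Then $\sum_{j\notin J}\varepsilon_j=S$ and $(\beta_j/\varepsilon_j)^m=S/\varepsilon_j$.

If $j\in J$ or $\varepsilon_j\ge1$, bound the $j$th term by $\hat P_j(Z)$, whose mean is at most $\tau$.

For each remaining class choose the scale with $\varepsilon_j\le\lambda_j\delta_j<2\varepsilon_j$, and let $Y_j$ be its variable $Y_{\delta_j}$. Since $0\le\varphi_j\le\mathbf 1_{G_j}$, the second part of Lemma 5 bounds the $j$th term by

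$$2\varepsilon_j\hat P_j(Z)+\sqrt{v(G_j)}\,Y_j.$$

The regions are disjoint, so $\sum_jv(G_j)\le1$ and $\sum_j\sqrt{v(G_j)}\,Y_j\le(\sum_jY_j^2)^{1/2}$. The last quantity does not depend on $h$. By (5), $EY_j^2\le49\tau^2\varepsilon_jS$, so its mean is at most $7\tau S$. The total mean is at most $\tau|J|+2\tau S+7\tau S$. ∎

### A.2 Proof of Theorem 1

Let $R_k=\sigma2^{k/\alpha}$. Put $Z_1=\bar B(0,R_1)$ and $Z_k=\bar B(0,R_k)\setminus\bar B(0,R_{k-1})$ for $k\ge2$. These shells carry all the mass, and $P_j(Z_k)\le\tau_k:=2^{1-k}$. With $(Z,R,\tau)=(Z_k,R_k,\tau_k)$ we have

$$\beta_j\le9\cdot2^{k\gamma}b_j.\tag{6}$$

Split the sum in (2) over the shells. On $Z_k$, Lemma 7 applied to $f=-\mathbf 1_{G_j}$ with $\Delta=1$ gives an upper bound with mean at most $34\tau_k\|\beta\|_q^q$. Lemma 8 gives another. Neither depends on $h$, so we use the one with the smaller mean. By (6) and $9^q\le27$,

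$$L\,E\mathcal G\le\sum_{k\ge1}34\cdot2^{1-k}\cdot27\,\Psi(2^{k\gamma}b)\le1836\,\Gamma(b).$$

Replacing one instance of class $j$ changes $\mathcal G$ by at most $1/(LN_j)$. McDiarmid's inequality gives

$$\Pr(|\mathcal G-E\mathcal G|>t)\le2\exp\Big(-\frac{2L^2t^2}{\sum_j1/N_j}\Big),\tag{7}$$

and the same bound without the leading factor $2$ for the upper tail. Finally, $F(h)\le F(l)$ whenever $l$ dominates the 0-1 loss of $h$. ∎

**Remark 2 (Intrinsic dimension).** Lemma 7 uses the dimension only through $|\mathcal Q_\delta|\le(D/\delta)^m$ and $m\ge3$. Suppose all supports lie in a Borel set $Z\subseteq\bar B(0,\sigma)$ for which this count holds with some $D$ and a real exponent $s\ge3$. The same proof then gives $E\mathcal G\le\frac{34}L\sum_j((\lambda_jD)^s/N_j)^{1/(s-1)}$.

### A.3 Proof of Theorem 2

**Step 1: allocating volume.** We claim that for every $\beta\in(0,\infty)^L$ there are $\varepsilon_j\in(0,1]$ such that, with $v_j=(\varepsilon_j/\beta_j)^m$,

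$$v_j\le\varepsilon_j,\qquad\sum_jv_j\le1,\qquad\sum_j\varepsilon_j\ge\tfrac12\Psi(\beta).\tag{8}$$

If $\|\beta\|_q\le1$, take $\varepsilon_j=\beta_j^q$, so that $v_j=\varepsilon_j$.

Otherwise, by continuity there is $t\ge1$ for which the numbers $\varepsilon_j=\min\{1,\beta_j^qt^{1-q}\}$ sum to $t$. Then $\varepsilon_j^{m-1}\le\beta_j^m/t$, so $v_j\le\varepsilon_j/t$. This gives the first two claims. For $J=\{j:\varepsilon_j=1\}$ we have $|J|\le t$ and $\|\beta_{J^c}\|_q^q=t^{q-1}\sum_{j\notin J}\varepsilon_j\le t^q$. Hence $\Psi(\beta)\le2t$.

**Step 2: the distributions.** Let $I=\{0,1,2,\dots\}$ if $\alpha\le4$, and $I=\{0\}$ otherwise. Fix a unit vector $u$ and put $B_k=B(0.96R_ku,R_k/50)$ for $k\in I$. Even with their radii doubled, the balls $\pm B_k$ are pairwise disjoint. Indeed, they then lie in $\{0.92R_k\le\|x\|\le R_k\}$, and $R_{k-1}<0.85R_k$ when $\alpha\le4$.

For $j\ge2$, let $P_j$ spread mass $2^{-k-1}$ uniformly on each $B_k$. If $\alpha>4$, spread the remaining half uniformly on $B(\sigma u/2,\sigma/50)$. Let $P_1$ be the reflection of $P_2$ in the origin.

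The tail condition is immediate for $\alpha>4$. For $\alpha\le4$, let $k$ be the least index with $R_k>t$. Then $P_j(\|x\|>t)\le2^{-k}\le(\sigma/t)^\alpha$.

**Step 3: the classifier.** Apply (8) to $\beta=2^{k\gamma}b$ to obtain $\varepsilon_{jk}$ and $v_{jk}$. Put $r_{jk}=\varepsilon_{jk}/(500\lambda_j)\le R_k/500$. Then

$$N_j2^{-k}(50r_{jk}/R_k)^m=10^{-m}v_{jk}.\tag{9}$$

Call an instance of class $j$ in $\pm B_k$ *free* if, for each $i\ne j$, no instance of class $i$ in $\pm B_k$ lies within $2r_{ik}$ of it. Given its position, it fails to be free with probability at most $\frac125^{-m}\sum_iv_{ik}\le\frac12$, by (9).

The balls $B(x,r_{jk})$ around free instances of different classes are disjoint. Let $h$ give each such ball the label of its center. Elsewhere let $h=1$ on $\{\langle x,u\rangle>0\}$ and $h=2$ on the rest. This second part adds nothing to any $P_j(G_j)$.

At a free instance, $\varphi_j\ge\varepsilon_{jk}/500$. Therefore

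$$E\hat P_j\varphi_j\ge\sum_{k\in I}2^{-k-1}\frac{\varepsilon_{jk}}{1000}.$$

By (8), (9) and $m\ge3$,

$$EP_j(G_j)\le\sum_{k\in I}N_j2^{-2k-2}\Big(\frac{50r_{jk}}{R_k}\Big)^m\le\sum_{k\in I}2^{-k-1}\frac{\varepsilon_{jk}}{2000}.$$

Subtracting and summing over $j$ gives $L\,E\mathcal G\ge\frac1{8000}\sum_{k\in I}2^{-k}\Psi(2^{k\gamma}b)$. The sum equals $\Gamma(b)$ if $\alpha\le4$, and is at least $\Gamma(b)/13$ otherwise, by (3). ∎

### A.4 Proof of Theorem 3

Put $a_j=N_j^{-1/(m-1)}$, so that $N_ja_j^m=a_j$, and let $A_j=c_m\lambda_j^q\int\rho_j^{2-q}>0$. By Hölder's inequality,

$$\int\rho_j^{2-q}\le\sum_k\tau_k^{2-q}\operatorname{vol}(Z_k)^{q-1},$$

which is finite because $\gamma q<1$. Since $m\ge4$, (7) gives $\mathcal G-E\mathcal G=o_P(\sum_ja_j)$. It remains to show that $L\,E\mathcal G=\sum_j(A_j+o(1))a_j$.

By Lebesgue's differentiation theorem, for almost every $x$ and all $j$,

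$$a_j^{-m}P_j(B(x,a_jt))\to\rho_j(x)\omega_mt^m\quad\text{uniformly for bounded }t\ge0.\tag{10}$$

We also use the following identity, valid for $\rho>0$:

$$\max_{t\ge0}\{\lambda t-\rho\omega_mt^m\}=c_m\lambda^q\rho^{1-q},\quad\text{attained at }t=\Big(\frac\lambda{m\omega_m\rho}\Big)^{q-1}.\tag{11}$$

**Upper bound.** We bound $\sup_G\{\hat P\varphi-P(G)\}$ for each class separately. Fix $K\ge1$, $\theta\in(0,1)$ and $M>0$. By Lemma 7 and (6), the shells $Z_k$ with $k>K$ contribute at most $\zeta_Ka$ in mean, where $\zeta_K$ does not depend on $N$ and tends to $0$ as $K\to\infty$.

Now let $Z=\bar B(0,R_K)$, $R=R_K$ and $\tau=1$. Fix a scale with $\lambda\delta_*\le\theta/2$, and take $N$ so large that $r=Ma\le\delta_*$. The cubes $T\in\mathcal Q_{\delta_*}$ contained in $G$ contribute at most $\sum_{T\in\mathcal Q_{\delta_*}}|e(T)|$, whose mean is $O(N^{-1/2})=o(a)$.

Let $W$ be the union of the other cubes of $\mathcal Q_{\delta_*}$. Within them, select the maximal cubes of diameter at least $r$ contained in $G$. On a selected cube, $\varphi\le2\lambda\delta_Q$. By Lemma 6, the contribution of the selected cubes to $\hat P(\varphi;Z)$, minus $\theta P(G\cap W\cap Z)$, is at most $U$, where

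$$EU\le4\lambda^2D^mM^{2-m}a/\theta.$$

Every remaining instance $x_i\in W\cap Z$ has $d_i=\operatorname{dist}(x_i,G^c)\le2Ma$. Call an instance *good* if no other instance of its class lies within $4Ma$, and $B(x_i,2Ma)$ lies in both $Z$ and a single cube of $\mathcal Q_{\delta_*}$. This notion does not depend on $G$.

By (10), $NP(B(x,4Ma))\to0$ almost everywhere. The boundaries of $Z$ and of the cubes are null. So the probability that an instance lies in $Z$ and is not good tends to zero, and the remaining instances that are not good contribute $o(a)$ in mean.

For the remaining good instances, the balls $B(x_i,d_i)$ are disjoint subsets of $G\cap W\cap Z$. Their contribution, minus $(1-\theta)P(G\cap W\cap Z)$, is thus at most $a\hat PH_N$, where

$$H_N(x)=\sup_{0\le t\le2M}\big\{\lambda t-(1-\theta)a^{-m}P(B(x,at))\big\}\in[0,2\lambda M].$$

By (10), (11) and dominated convergence, $\limsup PH_N\le(1-\theta)^{1-q}A$. Altogether,

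$$\limsup_{N\to\infty}\frac1aE\sup_G\{\hat P\varphi-P(G)\}\le(1-\theta)^{1-q}A+\frac{4\lambda^2D^mM^{2-m}}\theta+\zeta_K.$$

Let $M\to\infty$, then $\theta\to0$, then $K\to\infty$.

**Lower bound.** Fix $M$, and let $t_j(x)$ be the smaller of $M$ and the maximizer in (11) for $\lambda_j$ and $\rho_j(x)$. Put

$$\psi_j(x)=\lambda_jt_j(x)-a_j^{-m}P_j\big(B(x,a_jt_j(x))\big).$$

Keep an instance $x$ of class $j$ if $\psi_j(x)\ge0$ and, for each $i\ne j$, no instance of class $i$ lies within $2Ma_i$ of it. Given $x$, the second condition fails with probability at most $\sum_iN_iP_i(B(x,2Ma_i))$. By (10), this tends to zero almost everywhere.

The balls $B(x,a_jt_j(x))$ around kept instances of different classes are disjoint. Give each the label of its center. At any other point $z$, predict the least $i$ with $\rho_i(z)=0$, and predict $1$ on the null set where there is none. This adds nothing to any $P_j(G_j)$.

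Once $\lambda_jMa_j\le1$ for all $j$, (2) gives

$$L\,E\mathcal G\ge\sum_ja_j\,E\big[\psi_j(x_{j1})\mathbf 1\{x_{j1}\text{ is kept}\}\big],$$

where $x_{j1}$ is the first instance of class $j$. By (10) and Fatou's lemma, the $j$th expectation has lower limit at least

$$\int\rho_j\max_{0\le t\le M}\{\lambda_jt-\rho_j\omega_mt^m\}\,dx.$$

This increases to $A_j$ as $M\to\infty$. ∎

### A.5 Proof of Theorem 4

**Upper bound.** If $F(l)<\infty$, each $l_j^{\lambda_j}$ is finite at one point, hence finite everywhere and $\lambda_j$-Lipschitz. Subtracting a constant from $l_j$ changes neither its jump nor $R_{bal}(l)-F(l)$, so assume $l_j^{\lambda_j}(0)=0$. Then $l_j\le\lambda_j\|x\|$, whose mean is finite because $\alpha>1$. We may therefore split $P_jl_j$ over the shells of A.2 and apply Lemma 7 on each. By (6) and $\chi_\Delta(ts)\le t^q\chi_\Delta(s)$ for $t\ge1$,

$$L\,E\mathcal G_\Delta\le1836\sum_{k\ge1}2^{k(\gamma q-1)}\sum_j\chi_\Delta(b_j).$$

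**Deviation.** Replacing an instance $x$ of class $j$ by $x'$ changes $\mathcal G_\Delta$ by at most $\lambda_j\|x-x'\|/(LN_j)$. For $\alpha\ge4$ we have $E\|x\|^2\le2\sigma^2$, so the Efron–Stein inequality gives

$$\operatorname{Var}\mathcal G_\Delta\le\frac{2\sigma^2}{L^2}\sum_j\frac{\lambda_j^2}{N_j}.$$

Apply Chebyshev's inequality. For $\alpha=\infty$, apply McDiarmid's inequality with $\|x-x'\|\le2\sigma$.

**Lower bound.** For one class put $H=\max\{\Delta,b\}$, $\varepsilon=(b/H)^q\le1$ and $r=H\varepsilon/(2\lambda)$. Let $f=0$ on the open balls of radius $r$ around its instances, and $f=H$ elsewhere. Then $f$ has jump $\Delta$, and $\hat Pf^\lambda\le H-\lambda r$. Under the uniform distribution, the balls have total mass at most $N(r/\sigma)^m=2^{-m}\varepsilon$. Hence

$$Pf-\hat Pf^\lambda\ge H\varepsilon\Big(\frac12-2^{-m}\Big)\ge\frac38\chi_\Delta(b).$$

Averaging over the classes completes the proof. ∎
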